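# Complexity dichotomies for robust perfect b-matchings under consistent selection constraints and restricted free subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust perfect b-matching problem of Büsing and Schmitz, values on the fixed edges are chosen before the degree restrictions are known, and values on the free edges afterwards. We ask which networks of free edges keep the problem tractable when the fixed edges are arbitrary. We answer this for every class of simple graphs from which the components of the free subgraph may be drawn.

If the free edges are uncapacitated, feasibility is decidable in polynomial time whenever every graph in the class is *tame*. This means that deleting pendant vertices and twins reduces it to a single vertex or to an *odd ring*, a circular construction that generalizes odd cycles. For every other class, feasibility is strongly NP-complete with three scenarios. Three cannot be replaced by two, since uncapacitated complete components are tractable with two scenarios. If the free edges carry capacities or weights, the tractable components are exactly the trees and the unicyclic graphs whose cycle is odd, unless P = NP.

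*Keywords:* robust two-stage optimization, consistent selection constraints, perfect b-matching, complexity dichotomy, distance-hereditary graphs

## 1. Introduction

Two-stage robust optimization separates decisions that must be taken under uncertainty from decisions that can wait. Büsing and Schmitz [7] make this separation a property of the elements of a combinatorial problem. *Fixed* elements are treated identically in all demand scenarios, while *free* elements adapt to the scenario. For perfect b-matchings, they obtain the RobPM≡ problem and analyze it on bipartite, series-parallel, pearl, and cactus graphs.

Each of these restrictions concerns the whole graph, although the two kinds of edges play different roles. If no edge is free, we face one ordinary matching problem, however complicated the graph is. In this paper, we therefore leave the fixed edges unrestricted and ask: *which networks of free edges keep the problem tractable, whatever fixed edges are attached to them?*

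We obtain three results, all for simple free subgraphs. First, we classify the feasibility problem with uncapacitated free edges. Among bipartite components, the tractable ones are the distance-hereditary graphs. Among non-bipartite components, they are the graphs built from odd rings by adding pendant vertices and twins. Any other single graph makes the problem NP-complete with three scenarios. Second, we show that the number three is best possible: for uncapacitated complete components on at least four vertices, the problem is polynomial with two scenarios and NP-complete with three. Third, we give the corresponding classification for free edges with capacities or weights.

Section 2 reviews earlier work, and Section 3 defines the problem and states the results. Section 4 treats uncapacitated free edges, and Section 5 adds capacities and weights. Section 6 concludes.

## 2. Related work

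Consistency constraints on designated arcs were introduced for flows by Büsing, Koster, and Schmitz [5, 6] and extended to other combinatorial problems in [7]. For the RobPM≡ problem, [7] proves that feasibility is strongly NP-complete on bipartite graphs with two scenarios and zero-one degree restrictions. It also gives a pseudo-polynomial algorithm on series-parallel graphs for constantly many scenarios, and polynomial algorithms on pearl and cactus graphs for zero-one degree restrictions. Restrictions on the second-stage network alone appear in the work of Atamtürk and Zhang [2]. They show that a separation problem in robust network design is tractable for totally ordered networks and arborescences.

Our algorithms use the generalized matching problem of Edmonds and Johnson [8]. Lassota and Ligthart [13] extend its tractability to a bounded number of additional columns. In the natural formulation of the RobPM≡ problem, every fixed edge is such a column, so their result does not cover arbitrary sets of fixed edges.

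Our general reduction follows an idea of Feder [9]: a Boolean relation that is not a delta-matroid can be used to copy a variable. Conversely, Kazda, Kolmogorov, and Rolínek [12] solve edge constraint problems for explicitly listed even delta-matroids. These results do not say which free graphs produce which relations, and determining this is our main task.

For bipartite graphs, we rely on the characterization of distance-hereditary graphs by Bandelt and Mulder [3]. Tree-shaped representations of these graphs are known; see Apollonio, Caramia, and Franciosa [1]. For non-bipartite graphs, we study how the facets of the edge cone interact. The facets themselves were described by Ohsugi and Hibi [14]. We are not aware of an earlier classification of the RobPM≡ problem by its free subgraph.

## 3. Problem formulation

We write $[k]=\{1,\dots,k\}$ and $x(U)=\sum_{v\in U}x_v$. The vector $\chi_U$ is the characteristic vector of $U$, and $\chi_v=\chi_{\{v\}}$.

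An instance consists of a loopless graph $G=(V,E^{\rm fix}\cup E^{\rm free})$, capacities $u(e)\in\mathbb Z_{\ge0}\cup\{\infty\}$, weights $c(e)\in\mathbb Z_{\ge0}$, and degree restrictions $b^1,\dots,b^k\in\mathbb Z^V_{\ge0}$. Numbers are encoded in binary. A *perfect $b$-matching* assigns integers $0\le f(e)\le u(e)$ to the edges so that the values at each vertex $v$ sum to $b_v$.

**Definition 3.1 (RobPM≡ problem [7]).** A *robust perfect matching* is a tuple $(f^1,\dots,f^k)$ of perfect $b^\lambda$-matchings that agree on $E^{\rm fix}$. Its weight is $\max_\lambda\sum_e c(e)f^\lambda(e)$. The RobPM≡ problem asks for one of minimum weight. The *feasibility problem* asks whether one exists.

The feasibility problem is clearly in NP. Throughout, the *free subgraph* $(V,E^{\rm free})$ is simple, and its components are called *free components*. Let $\mathcal H$ be any class of connected simple graphs. In an *$\mathcal H$-instance*, every free component with at least two vertices is isomorphic to a member of $\mathcal H$. The fixed edges are arbitrary and may also lie inside a free component.

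**Definition 3.2 (Odd ring).** Place vertices on a circle and label each as a *hub*, a *forward* vertex, or a *backward* vertex. The number of hubs must be odd and at least three. Join distinct vertices $v$ and $w$ whenever

- $v$ is a hub or forward,
- $w$ is a hub or backward, and
- no hub lies strictly between them on the clockwise way from $v$ to $w$.

The resulting graph is an *odd ring*.

A *segment* consists of the vertices from one hub to the next, both included. Every edge lies in a segment, and every segment is bipartite. The hubs induce an odd cycle, and every other vertex is adjacent to exactly one hub. Deleting a hub leaves a bipartite graph, while deleting any other vertex leaves an odd ring.

**Definition 3.3 (Tame graph).** A vertex of a connected graph is *removable* if it is *pendant* (has degree one) or has a *twin* (another vertex with the same set of neighbors). A graph without removable vertices is *reduced*. A connected graph is *tame* if successive deletions of removable vertices can turn it into a single vertex or an odd ring.

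Trees, complete bipartite graphs, odd cycles, and a square with a triangle on one side are tame. The six-cycle, $K_4$, and two triangles sharing a vertex are not. The following three theorems are proved in Sections 4 and 5.

**Theorem 3.1.** *Consider $\mathcal H$-instances with uncapacitated free edges.*

1. *If every graph in $\mathcal H$ is tame, the feasibility problem is solvable in polynomial time, with the number of scenarios part of the input. So is the RobPM≡ problem if all free edges have weight zero.*
2. *Otherwise, the feasibility problem is strongly NP-complete with at most three scenarios. If $\mathcal H$ contains a bipartite graph that is not tame, this holds even with two scenarios, zero-one degree restrictions, and a bipartite graph $G$.*

**Theorem 3.2.** *Suppose that the free edges are uncapacitated and each free component is tame or complete. Then the feasibility problem with two scenarios is solvable in polynomial time. With three scenarios, it is strongly NP-complete on $\{K_n\}$-instances for every $n\ge4$.*

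**Theorem 3.3.** *If every graph in $\mathcal H$ is a tree or has exactly one cycle, which is odd, then the RobPM≡ problem on $\mathcal H$-instances is solvable in polynomial time. This holds for arbitrary capacities, weights, and numbers of scenarios. For every other class, the following hold on $\mathcal H$-instances with at most three scenarios.*

1. *With capacities on the free edges, the feasibility problem is strongly NP-complete.*
2. *With weights but no capacities on the free edges, the RobPM≡ problem is NP-hard.*

## 4. Robust perfect matchings with uncapacitated free edges

Section 4.1 introduces one structure that leads to hardness and one that leads to an algorithm. Section 4.2 shows that every connected graph has one of them.

### 4.1. Notations and preliminaries

For a graph $H$, let $S(H)$ be the set of integer vectors $x$ for which $H$ has a perfect $x$-matching. Every $x\in S(H)$ has an even coordinate sum. We use three published results.

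**Fact A** (Edmonds and Johnson [8]; see [15, Theorem 36.1]). Integer programs with equality constraints and variable bounds are solvable in polynomial time if the constraint matrix is integral and the absolute values in each column sum to at most two.

**Fact B** (Bandelt and Mulder [3, Corollaries 3 and 4]). A connected bipartite graph can be built from one vertex by adding pendant vertices and twins if and only if it has no induced cycle of length at least six and no induced domino. A *domino* is a six-cycle with a chord between opposite vertices. These graphs are the connected bipartite distance-hereditary graphs.

**Fact C** (see [15, Chapters 30 and 31]). The cone $C(H)$ generated by the vectors $\chi_v+\chi_w$, $\{v,w\}\in E(H)$, equals
$$\{x\ge0 : x(N(I))-x(I)\ge0\text{ for all stable sets }I\}.$$
For every integer vector $x\in C(H)$, we have $2x\in S(H)$.

**Definition 4.1 (Fork).** Let $r^1,\dots,r^k$ be integer vectors on $V(H)$. Let $s_1,\dots,s_p$, $p\ge1$, be *steps* of the form $\pm\chi_v$, with repetitions allowed. A set $X\subseteq[p]$ is *admissible* if
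$$r^\lambda+\sum_{i\in X}s_i\in S(H)\quad\text{for all }\lambda\in[k].$$
These data form a *$k$-fork* if $\emptyset$ and $[p]$ are admissible, but no set $\{1,j\}$ with $j\ne1$ is admissible.

A fork of an induced subgraph becomes a fork of the whole graph when we extend all vectors by zeros.

**Definition 4.2 (Model).** A *model* of $H$ is a system $Px+Qy=0$ with integer matrices $P$ and $Q$ and the following properties.

1. Each column of $P$ is a signed unit vector, and the absolute values in each column of $Q$ sum to at most two.
2. The columns of $Q$ are linearly independent.
3. A vector $x\in\mathbb Z^{V(H)}_{\ge0}$ lies in $S(H)$ if and only if the system has a nonnegative integer solution $y$.

A single vertex $v$ has the model $x_v=0$. For an odd ring, we introduce one variable for each gap between consecutive vertices on the circle. Let $y_v^-$ and $y_v^+$ denote the variables of the gaps before and after $v$.

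**Lemma 4.1.** *The following equations form a model of an odd ring:*
$$x_v=\begin{cases}y_v^++y_v^-&\text{if $v$ is a hub,}\\ y_v^+-y_v^-&\text{if $v$ is forward,}\\ y_v^--y_v^+&\text{if $v$ is backward.}\end{cases}\tag{1}$$

*Proof.* Property 1 is immediate. For $x=0$, the variables on the two sides of a vertex are equal, except for a sign change at each hub. The number of hubs is odd, so $y=0$. This proves property 2.

Given a perfect $x$-matching, assign to each gap the total value of the edges that pass over it within their segment. This solves (1).

Conversely, let $x,y\ge0$ be integer vectors solving (1), and scan each segment clockwise. Its first hub $h$ opens $y_h^+$ half-edges. A forward vertex $v$ opens $x_v$ half-edges, and a backward vertex $v$ closes $x_v$ open ones. The last hub closes the remainder. The number of open half-edges at a gap equals its variable, so there are always enough to close. The resulting edges form a perfect $x$-matching. ∎

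### 4.2. Complexity

**Complexity for graphs with a fork.** We reduce from the NP-complete $(3,B2)$-Sat problem [4], which is also used in [7]. In this problem, each clause has three literals and each literal occurs exactly twice.

**Lemma 4.2.** *If $H$ has a $k$-fork, the feasibility problem is strongly NP-complete on $\{H\}$-instances with at most $k$ scenarios.*

*Proof.* Choose an inclusion-minimal admissible set containing $1$, and discard all steps outside it. Now $[p]$ is the only admissible set containing $1$. Admissible sets have even size, so $p$ is even and $p\ge4$.

Let a formula with $m$ clauses be given. For each occurrence $o$ of a literal, take a copy $H_o$ of $H$. These copies contain all free edges. A vertex $v$ of $H_o$ has degree restriction
$$r^\lambda_v+|\{i:s_i=\chi_v\}|$$
in scenario $\lambda$. All further vertices have degree restriction one in every scenario, and all further edges are fixed with capacity one.

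Add a *clause vertex* for each clause and a *conflict vertex* for each pair of complementary occurrences. Each occurrence lies in exactly two such pairs. Assign terminals $t_1,\dots,t_p$ to $o$ as follows: $t_1$ is its clause vertex, $t_2$ and $t_3$ are its conflict vertices, and $t_4,\dots,t_p$ are new *private vertices*.

Connect $H_o$ to each terminal $t_i$ by a *wire*. If $s_i=-\chi_v$, the wire is the edge $\{v,t_i\}$. If $s_i=\chi_v$, it is a path from $v$ to $t_i$ with one new inner vertex. A wire is *active* if its edge at $t_i$ has value one.

Finally, let $T$ consist of all conflict and private vertices, together with one additional vertex if needed to ensure $|T|\equiv m\pmod 2$. Join all pairs in $T$. The construction is polynomial, and all numbers are bounded by a constant.

A wire with step $-\chi_v$ uses one unit at $v$ exactly when it is active. A wire with step $\chi_v$ uses one unit at $v$ exactly when it is inactive. If $X_o$ is the set of active wires of $o$, the demand left for $H_o$ is therefore $r^\lambda+\sum_{i\in X_o}s_i$. Hence, $H_o$ can be completed in all scenarios if and only if $X_o$ is admissible.

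Suppose that the formula is satisfiable. Choose one true occurrence in each clause and activate all its wires. Leave all other wires inactive. Each clause vertex is covered once, and no conflict vertex is covered twice. Exactly $m(p-1)\equiv m\pmod2$ vertices of $T$ are covered, so the remaining ones can be paired. We obtain a robust perfect matching.

Conversely, in a robust perfect matching, each clause vertex is covered by the first wire of some occurrence. All wires of this occurrence are then active. No two of these occurrences are complementary, since their conflict vertex would be covered twice. Making them true satisfies the formula. ∎

**Complexity for bipartite graphs.** By Fact B, the tame bipartite graphs are exactly the connected bipartite distance-hereditary graphs.

**Lemma 4.3.** *Let $H$ be connected, bipartite, and not tame. Then the feasibility problem on $\{H\}$-instances is strongly NP-complete with two scenarios, zero-one degree restrictions, and a bipartite graph $G$.*

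*Proof.* By Fact B, $H$ has an induced subgraph on a set $U=\{1,\dots,2\ell\}$, $\ell\ge3$, that is the cycle in this order, possibly with the chord $\{1,4\}$ if $\ell=3$. Set
$$r^1=\chi_{\{1,2\}},\qquad r^2=\chi_{U\setminus\{4,5\}},\qquad (s_1,s_2,s_3,s_4)=(-\chi_1,-\chi_2,\chi_5,\chi_4).$$
Taking no steps or all steps gives, in each scenario, the characteristic vector of a path with an even number of vertices. Thus, $\emptyset$ and $[4]$ are admissible.

After $s_1+s_2$, vertex $3$ has positive demand in scenario 2, but none of its neighbors does. After $s_1+s_3$ or $s_1+s_4$, the same is true of vertex $2$ in scenario 1. We have a 2-fork, and Lemma 4.2 produces zero-one degree restrictions.

To make $G$ bipartite, color each copy of $H$ so that vertex $1$ is white. The coloring extends along the wires, with clause and private vertices black and conflict vertices white. There are $3m$ private and $3m$ conflict vertices. The solution constructed from a satisfying assignment leaves $2m$ private and $m$ conflict vertices uncovered.

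Omit the clique on $T$ and the possible additional vertex. Instead, add $m$ white vertices with degree restriction one, and join every private vertex by fixed edges to these vertices and to all conflict vertices. Both directions of the reduction remain valid. ∎

**Complexity for non-bipartite graphs.** If $H$ is connected and not bipartite, its incidence matrix has full row rank, so $C(H)$ is full-dimensional. The idea is to place each scenario on a different facet of this cone. A *circuit* of a matrix is a minimal linearly dependent set of columns.

**Lemma 4.4.** *Let $H$ be connected and not bipartite, and let $a^1\cdot x\ge0,\dots,a^k\cdot x\ge0$ define facets of $C(H)$. If the matrix with rows $a^1,\dots,a^k$ has a circuit of size at least three, then $H$ has a $k$-fork.*

*Proof.* Let $d$ be an integer kernel vector whose support $U$ is this circuit. For $v\in U$, let $\beta_v$ be column $v$ multiplied by the sign of $d_v$. Since $|U|\ge3$, we have $\beta_v+\beta_w\ne0$ for all $v,w\in U$, including $v=w$.

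We claim that, after possibly replacing $d$ by $-d$, there is some $v^*\in U$ such that $\beta_{v^*}+\beta_w$ has a negative entry for every $w\in U$. Otherwise, every $v\in U$ has partners $w,w'\in U$ with $\beta_v+\beta_w\ge0$ and $\beta_v+\beta_{w'}\le0$. Choose $v$ so that $\beta_v$ has minimum coordinate sum. Then choose $w$ and $z$ with $\beta_v+\beta_w\ge0$ and $\beta_w+\beta_z\le0$. Both vectors are nonzero, so $\beta_z$ has a smaller coordinate sum than $\beta_v$. This contradiction proves the claim.

Take an integer point $z^\lambda$ in the relative interior of the $\lambda$-th facet. All other facet inequalities are strict at $z^\lambda$, and $a^\lambda\cdot d=0$. Hence, $Mz^\lambda+d\in C(H)$ for all $\lambda$ and a sufficiently large integer $M$.

Set $r^\lambda=2Mz^\lambda$. Use $2|d_v|$ copies of the step $\operatorname{sign}(d_v)\chi_v$ for each $v\in U$, and let $s_1$ be a step at $v^*$. By Fact C, the empty set and the set of all steps are admissible. If $s_j$ is a step at $w$, then
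$$a^\lambda\cdot(r^\lambda+s_1+s_j)=(\beta_{v^*}+\beta_w)_\lambda,$$
which is negative for some $\lambda$. Thus, $\{1,j\}$ is not admissible. ∎

The next lemma is the core of the classification.

**Lemma 4.5.** *Let $H$ be connected, reduced, and not bipartite. If $H$ has no $k$-fork with $k\le3$, then $H$ is an odd ring.*

*Proof.* In this proof, $V=V(H)$. Let $A$ be the matrix whose rows $a_0,\dots,a_{m-1}$ are the distinct vectors $\chi_{N(I)}-\chi_I$, with $I$ nonempty and stable, that define facets of $C(H)$. No two rows are proportional, and $C(H)=\{x\ge0:Ax\ge0\}$ by Fact C. Let $\alpha_v$ denote column $v$. For all $v,w\in V$, including $v=w$, we have
$$\{v,w\}\in E(H)\iff\chi_v+\chi_w\in C(H)\iff\alpha_v+\alpha_w\ge0.\tag{2}$$

There are no loops, so every column has an entry $-1$. Every vertex has a neighbor, so every column also has an entry $+1$. The columns are distinct, since equal columns would belong to twins. By Lemma 4.4:

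$$\text{No submatrix of $A$ with at most three rows has a circuit of size at least three.}\tag{3}$$

This property is unaffected by changing the signs of rows or columns.

*Step 1: $A$ has no zero entries.* Start with a stable set $I$ consisting of one vertex. As long as $I\cup N(I)\ne V$, add to $I$ a vertex outside $I\cup N(I)$ that has a neighbor in $N(I)$. At the end, the edges between $I$ and $N(I)$ form a connected spanning bipartite subgraph. Their vectors have rank $|V|-1$ and satisfy $x(N(I))=x(I)$. Hence, $A$ has a row without zeros, which we take to be $a_0$.

Suppose that some row has a zero. Choose a row $a=\chi_{N(J)}-\chi_J$ with inclusion-minimal support $Z\ne V$. We show that every row $a'$ restricts on $Z$ to a multiple of $a$.

If $a'$ is nonzero outside $Z$, the matrix with rows $a,a'$ has a column $(0,\pm1)$. This column is not parallel to any column in $Z$. By (3), all columns in $Z$ are parallel, as required. In particular, $a_0=\pm a$ on $Z$. If $a'$ vanishes outside $Z$, its support is $Z$ by minimality. The same argument then gives $a_0=\pm a'$ on $Z$.

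Consequently, all vertices of $N(J)$ have the same column of $A$. Thus, $|N(J)|=1$ and the vertices of $J$ are pendant, a contradiction.

*Step 2: The rows form a chain.* For $i\ge1$, call the sets $\{v:a_i(v)=a_0(v)\}$ and $\{v:a_i(v)=-a_0(v)\}$ the *sides* of row $i$. Both are nonempty, and different rows have different sides. Write $\varphi_Y=\chi_V-2\chi_Y$, and let $\circ$ denote the coordinatewise product. Then $a_i=\pm a_0\circ\varphi_Y$ for either side $Y$ of row $i$.

The four vectors $(1,\pm1,\pm1)$ form a circuit, so (3) has two consequences.

(a) For sides $Y,Y'$ of different rows $i,j$, one of the sets $Y\cap Y'$, $Y\setminus Y'$, $Y'\setminus Y$, $V\setminus(Y\cup Y')$ is empty. Otherwise, rows $0,i,j$ contain this circuit up to signs. In particular, if both sides of row $j$ meet $Y$, one of them is a proper subset of $Y$.

(b) Any three pairwise disjoint sides cover $V$. Otherwise, their three rows contain, up to signs, the columns $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$, and $(1,1,1)$.

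We next show that three pairwise disjoint sides do not exist. Suppose that $Z_1,Z_2,Z_3$ are such sides, belonging to rows $1,2,3$. They partition $V$ by (b). A side of a further row cannot be a union of these sets. By (a), that row would have a side properly contained in some $Z_t$, contradicting (b). Hence, $m=4$.

Since $\varphi_{Z_1}+\varphi_{Z_2}+\varphi_{Z_3}=\chi_V$, there is a vector $\sigma\in\{\pm1\}^4$ with $\sum_i\sigma_ia_i=0$. Exactly three pairs of opposite vectors in $\{\pm1\}^4$ are orthogonal to $\sigma$. The sets $Z_t$ supply three pairwise nonparallel columns, so each pair contains a column of $A$.

If $\sigma$ has exactly two positive entries, one of these pairs is $\pm(1,1,1,1)$. This is impossible because every column contains both signs. Otherwise, the four rows sum to zero, or one is the sum of the other three. Both are impossible for distinct facets of a full-dimensional cone.

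We have $m\ge2$, again because columns contain both signs. Choose an inclusion-minimal side $Y_1$, say of row $1$. By (a), every row $i\ge2$ has a side $Y_i\supsetneq Y_1$. For distinct $i,j\ge2$, we have $Y_i\cup Y_j\ne V$, since otherwise $Y_1$, $V\setminus Y_i$, and $V\setminus Y_j$ would be pairwise disjoint sides. By (a), $Y_i$ and $Y_j$ are nested. After renumbering,
$$\emptyset=Y_0\subsetneq Y_1\subsetneq\dots\subsetneq Y_{m-1}\subsetneq Y_m=V.$$

*Step 3: The chain closes to an odd ring.* Put $a_m=a_0$ and write $a_i=\varepsilon_i\,a_0\circ\varphi_{Y_i}$ with signs $\varepsilon_i$. Then $\varepsilon_0=1$ and $\varepsilon_m=-1$. For $i\in[m]$, set $V_i=Y_i\setminus Y_{i-1}$ and $\eta_i=\varepsilon_{i-1}\varepsilon_i$. We obtain
$$a_i-\eta_i a_{i-1}=2\,a_i\circ\chi_{V_i}.\tag{4}$$
The columns in $V_i$ agree up to sign and are distinct. Thus, $|V_i|\le2$, and $a_i$ takes both signs on $V_i$ if $|V_i|=2$.

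Suppose that $\eta_i=-1$. The left-hand side of (4) is then nonnegative on every edge vector. A vertex $v\in V_i$ with $a_i(v)=-1$ would have all its neighbors in $V_i$ and would be pendant. Hence, $V_i=\{h\}$ with $a_{i-1}(h)=a_i(h)=1$. We label $h$ as a hub.

If $\eta_i=1$, label $v\in V_i$ as forward if $a_i(v)=1$ and as backward otherwise. Place $V_1,\dots,V_m$ clockwise on a circle, with the forward vertex first in each two-element set.

The number of hubs is odd because $\prod_i\eta_i=-1$. If there were only one hub, its column would be constant by (4). There are therefore at least three, and the labels define an odd ring $R$ on $V$.

It remains to compare the edges of $R$ and $H$. Let $x=\chi_v+\chi_w$ with $v\ne w$. Assign the integer $a_i\cdot x/2$ to the gap after $V_i$. If $V_i$ has two elements and $z$ is the forward one, assign $a_{i-1}\cdot x/2+x_z$ to the gap inside $V_i$. By (4), these values solve (1), and by Lemma 4.1 they are its only solution. They are all nonnegative if and only if $Ax\ge0$. Lemma 4.1 and (2) give
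$$\{v,w\}\in E(R)\iff Ax\ge0\iff\{v,w\}\in E(H).$$
Thus, $H=R$. ∎

*Proof of Theorem 3.1(2).* Let $H\in\mathcal H$ be a graph that is not tame. If $H$ is bipartite, apply Lemma 4.3. Otherwise, delete removable vertices until a reduced graph $H'$ remains. It is connected and not bipartite, and it is not an odd ring. By Lemma 4.5, it has a $k$-fork with $k\le3$. So does $H$, and Lemma 4.2 applies. ∎

**Complexity for tame graphs.** We first show that the order of deletions does not matter and that models can be found efficiently.

**Lemma 4.6.** *Tame graphs can be recognized in polynomial time. Every tame graph has a model, which can be computed in polynomial time.*

*Proof.* We show by induction that $H-v$ is tame whenever $H$ is tame and $v$ is removable.

If $H$ is an odd ring, no hub is pendant and no two hubs are twins. Thus, $v$ is a non-hub or a twin of a non-hub. Deleting either of two twins gives isomorphic graphs, so $H-v$ is an odd ring.

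Otherwise, $H-w$ is tame for some removable vertex $w$. If $v=w$, if $v$ and $w$ are twins, or if $H=K_2$, then $H-v\cong H-w$. In the remaining cases, each of $v,w$ stays removable when the other is deleted. Here we use that, outside $K_2$, the neighbor of a pendant vertex is not removable. By induction, $H-w-v$ is tame, and hence so is $H-v$.

We may therefore delete removable vertices greedily and test whether the result is a single vertex or a reduced odd ring. The representation of such a ring can be recovered as follows. Its hubs are the vertices whose deletion leaves a bipartite graph, and the cycle they induce gives their circular order. Each other vertex is adjacent to one hub. As it is not pendant, it is also adjacent to a non-hub, whose hub is the other end of their segment. This determines all segments and labels. Within a segment, the forward vertices appear in order of decreasing degree, and each backward vertex follows exactly the forward vertices adjacent to it. We construct this candidate and compare its edges with those of the graph.

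Finally, start from the model of a single vertex or from (1), and undo the deletions. Suppose that $v$ is added as a twin of $w$ or as a pendant neighbor of $w$. In the old equations, replace $x_w$ by a new variable $y_0$, and add the equation
$$y_0=x_w+x_v\quad\text{or}\quad y_0=x_w-x_v,$$
respectively. Property 3 is preserved, since the demands of twins can be merged and split freely, while the edge at a pendant vertex $v$ must have value $x_v$. The column of $y_0$ has two entries $\pm1$, so property 1 is preserved. If $x=0$, then $y_0=0$ and all old variables vanish, which gives property 2. ∎

*Proof of Theorem 3.1(1).* Combine models of all free components into one block-diagonal system $Px+Qy=0$. Let $B$ be the incidence matrix of the fixed edges. An integer vector $0\le g\le u$ on these edges extends to a robust perfect matching if and only if, for every $\lambda$,
$$x^\lambda:=b^\lambda-Bg\ge0\quad\text{and}\quad Px^\lambda+Qy^\lambda=0\text{ for some integer }y^\lambda\ge0.$$

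The difference $\delta^\lambda=y^\lambda-y^1$ must satisfy $Q\delta^\lambda=P(b^1-b^\lambda)$. This system does not involve $g$ and has at most one solution, which we compute by Gaussian elimination. If some $\delta^\lambda$ does not exist or is not integral, the instance is infeasible. Otherwise, the feasible vectors $g$ are the projections of the integer solutions of
$$\begin{gathered}Bg+x=b^1,\qquad Px+Qy=0,\\ 0\le g\le u,\qquad x\ge\max_\lambda(b^1-b^\lambda),\qquad y\ge\max_\lambda(-\delta^\lambda),\end{gathered}\tag{5}$$
where maxima are taken coordinatewise.

The absolute values in each column of (5) sum to at most two. By Fact A, we can decide feasibility and minimize the weight of $g$ in polynomial time. One further application of Fact A per scenario gives the values on the free edges. ∎

**Complexity for complete graphs.** For $n\ge4$, the graph $K_n$ is reduced, and no vertex deletion makes it bipartite. Hence, it is not tame, and the hardness part of Theorem 3.2 follows from Theorem 3.1.

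*Proof of the algorithmic part of Theorem 3.2.* Let $K$ be a complete free component with vertex set $W$, $|W|\ge4$. A nonnegative integer vector $x$ lies in $S(K)$ if and only if $x(W)$ is even and $2x_v\le x(W)$ for all $v$ [11].

On $W$, put $\bar b=\min(b^1,b^2)$, $p^\lambda=b^\lambda-\bar b$, and $x=\bar b-Bg$. We need $x+p^\lambda\in S(K)$ for $\lambda=1,2$. This requires $x\ge0$ and $p^1(W)\equiv p^2(W)\pmod2$. If the parities differ, we reject. Otherwise, define
$$\gamma^\lambda_v=p^\lambda(W)-2p^\lambda_v,\qquad\gamma_v=\min(\gamma^1_v,\gamma^2_v),$$
and choose $o\in W$ minimizing $\gamma_o$. All $\gamma_v$ have the same parity. For $x\ge0$, our requirement becomes
$$x(W)+\gamma_o\text{ is even},\qquad 2x_v\le x(W)+\gamma_v\quad\text{for all }v\in W.\tag{6}$$

We have $\gamma_v^\lambda+\gamma_w^\lambda\ge0$ whenever $v\ne w$. Among any three vertices, two attain their minimum in the same scenario. This is the point at which we use that there are only two scenarios. By the choice of $o$, it follows that
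$$\gamma_v+\gamma_w\ge0\quad\text{for distinct }v,w\in W\setminus\{o\}.\tag{7}$$

We claim that, for an integer vector $x\ge0$, condition (6) holds if and only if there is an integer vector $t$ with
$$t_o=0,\qquad t(W)=\gamma_o,\qquad t_v\ge\tfrac12(\gamma_o-\gamma_v)\ \ (v\in W),\qquad x+t\in S(K).\tag{8}$$

If (8) holds, then $x(W)+\gamma_o$ is even, and
$$2x_v+\gamma_o-\gamma_v\le2(x_v+t_v)\le x(W)+\gamma_o.$$
This gives (6).

Conversely, assume (6). Set $\tau=(x(W)+\gamma_o)/2$ and
$$\ell_v=\max\{0,\ x_v-\tfrac12(\gamma_v-\gamma_o)\}\quad\text{for }v\ne o.$$
By (6), $0\le x_o\le\tau$ and $\ell_v\le\tau$. If at most one $\ell_v$ is positive, their sum is at most $\tau\le2\tau-x_o$. If $\ell_v$ and $\ell_w$ are positive for distinct $v,w$, then (7) gives
$$\sum_{z\ne o}\ell_z\le x(W)-x_o+\gamma_o-\tfrac12(\gamma_v+\gamma_w)\le2\tau-x_o.$$
Moreover, $(|W|-1)\tau\ge2\tau-x_o$. We can thus choose integers $x'_v\in[\ell_v,\tau]$, $v\ne o$, with sum $2\tau-x_o$. With $x'_o=x_o$, we have $x'\in S(K)$, and $t=x'-x$ satisfies (8).

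Let $D_K$ be the incidence matrix of $K$. We represent this component by the equations
$$(Bg)|_W+x=\bar b,\qquad x+t-D_Kf=0,\qquad t(W)=\gamma_o,$$
with $x,f\ge0$ and the bounds on $t$ from (8). For the tame components, we use their rows and bounds from (5). In the combined system, the absolute values in each column sum to at most two, so Fact A applies. ∎

## 5. Robust perfect matchings with capacitated or weighted free edges

A zero capacity or a positive weight can rule out a single free edge. Hardness therefore arises from all subgraphs of a free component, not only from the induced ones.

*Proof of Theorem 3.3.* Suppose first that each free component is a tree or has exactly one cycle, which is odd. Then the incidence matrix $D$ of the free edges has linearly independent columns. The difference $\delta^\lambda=f^\lambda-f^1$ on the free edges must be the unique solution of $D\delta^\lambda=b^\lambda-b^1$. If no integer solution exists, we reject.

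Otherwise, robust perfect matchings correspond to perfect $b^1$-matchings $f^1$ satisfying
$$\max_\lambda(-\delta^\lambda_e)\le f^1(e)\le u(e)-\max_\lambda\delta^\lambda_e\quad\text{for all }e\in E^{\rm free}.$$
Their weight is the weight of $f^1$ plus the constant $\max_\lambda\sum_{e\in E^{\rm free}}c(e)\delta^\lambda_e$. Fact A solves this problem.

Now let $H\in\mathcal H$ contain an even cycle or two different cycles. Two cycles with at least two common vertices have an even cycle in their union. Thus, $H$ has a subgraph $H'$ of one of three kinds:

- an even cycle of length at least six;
- two odd cycles that share exactly one vertex, or are disjoint and joined by a path;
- a four-cycle.

In the first two cases, $H'$ has minimum degree two and no four-cycle, so it is reduced. It is not an odd ring, because an odd ring has odd cycles and each of them contains all of its at least three hubs. Hence, $H'$ is not tame.

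Take the hard $\{H'\}$-instances from Theorem 3.1 and extend every copy of $H'$ to a copy of $H$. New vertices have degree restriction zero. For statement 1, give the new edges capacity zero. For statement 2, give them weight one, give all other edges weight zero, and ask for a solution of weight zero.

It remains to consider a four-cycle $1,2,3,4$ in $H$. For statement 1, give its edges capacity one and all other edges of $H$ capacity zero. Definition 4.1 and Lemma 4.2 apply without change when $S(H)$ refers to these capacities. Set
$$r^1=\chi_2+\chi_3,\qquad r^2=\chi_1+\chi_2,\qquad(s_1,s_2,s_3,s_4)=(\chi_2,\chi_1,\chi_3,\chi_4).$$
The empty set is admissible. All four steps give the demands $(1,2,2,1)$ and $(2,2,1,1)$, each realized by a path with three edges. The step $s_1$ raises the demand at vertex $2$ to two, which requires positive demand at both vertices $1$ and $3$. In scenario 1, the second step must then be $\chi_1$, and in scenario 2 it must be $\chi_3$. We have a 2-fork, which proves statement 1.

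For statement 2, we adapt the Partition reduction of [7, Lemma B.1]. Let positive integers $\omega_1,\dots,\omega_n$ with sum $2\Omega$ be given. Deciding whether some subset has sum $\Omega$ is NP-complete [10]. Take copies $H_0,\dots,H_n$ of $H$ and two scenarios. All weights and degree restrictions not specified below are zero.

- In $H_0$, the edge $\{1,2\}$ has weight $2\Omega$. Its ends have degree restriction one in scenario 2.
- In $H_i$, $i\in[n]$, the edge $\{1,2\}$ has weight $2\omega_i$. Vertices $1,2$ have degree restriction one in both scenarios, and vertices $3,4$ have degree restriction one in scenario 2.
- To each $H_i$, $i\in[n]$, we attach a path of three fixed edges from $1$ to $2$. Its first edge has weight $\omega_i$, and its two new inner vertices have degree restriction one in both scenarios.

Each fixed path uses either its middle edge or both outer edges. Let $X$ be the set of indices for which the outer edges are used. Every choice of $X$ is feasible, and the cheapest completions have weights $4\Omega-\omega(X)$ and $2\Omega+\omega(X)$ in the two scenarios. Their maximum is at most $3\Omega$ if and only if $\omega(X)=\Omega$. ∎

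## 6. Conclusion

We classified the RobPM≡ problem by the components of its simple free subgraph, with arbitrary fixed edges. Without capacities on the free edges, feasibility is polynomial for tame components and strongly NP-complete for every other class. Three scenarios suffice for hardness, and complete components show that two do not always suffice, unless P = NP. With capacities or weights on the free edges, only trees and unicyclic graphs with an odd cycle remain tractable.

Two refinements are left open for uncapacitated free edges. For classes of bipartite graphs, Theorem 3.1 also gives the exact boundary for two scenarios and for zero-one degree restrictions. For non-bipartite graphs, we have not determined the full boundary under either restriction.
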